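# A dichotomy for adjustable robust storage loading problems with stacking and payload constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the adjustable robust storage loading problem of Goerigk, Knust and Le with interval weights and arbitrary stacking constraints. An item of weight $w$ should carry at most $aw$, and each stack is ordered after the weights are revealed. The strictly robust problem has a compact mixed-integer formulation for every fixed payload factor $a$. We classify the adjustable problem for every fixed rational $a>0$. Let $a^*=3/\sqrt[3]{4}-1\approx0.8899$. If $a<a^*$ or $a=1$, then polynomially many prepared orders per stack attain the adjustable optimum, and the problem is NP-complete. For every other $a$, a stack of height $b$ may need $2^{b^{\Omega(1)}}$ orders, and the problem is $\Sigma_3^p$-complete already for two stacks. Hence, unless NP = coNP, a compact formulation exists exactly in the first case.

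*Keywords:* storage loading; payload restrictions; adjustable robustness; $K$-adaptability; polynomial hierarchy

## 1. Introduction

When containers are stacked in a terminal or on a ship, the load that each of them can bear is limited, and exact weights are often unknown at planning time. Storage loading problems are surveyed in [14], and the complexity of deterministic variants is analyzed in [3]. Robust variants with stacking constraints are treated in [5, 13].

Goerigk, Knust and Le [8] introduced a model in which an item of weight $w$ should carry at most $aw$, and the total excess load is minimized. For interval weights they obtain two quite different results. In the strictly robust problem, all positions are fixed in advance. There, a description of the worst-case scenarios leads to a compact mixed-integer program (MIP) for every fixed $a$. In the adjustable problem (ARI), only the assignment to stacks is fixed in advance. Their exact method for (ARI) is a nested decomposition, whose inner loop collects orders of a stack until these certify its worst-case violation. This raises the questions of how many orders are needed, and whether (ARI) has a compact formulation as well.

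The first question concerns $K$-adaptability [2, 11], a restriction of adjustable robustness [1] in which $K$ second-stage solutions are prepared beforehand. For linear objective uncertainty over a convex set of dimension $n$, it suffices to prepare $n+1$ solutions [4, 11]. Kurtz [12] extended this to objectives that are concave in the uncertain data. He also gave bounds for constraint uncertainty, which may be exponential in the dimension. Concave objective uncertainty leads to problems in NP under mild assumptions, whereas uncertain constraints or discrete uncertainty sets can cause $\Sigma_3^p$-hardness [9, 10, 15]. The payload violation is convex in the weights, and the hard instances in these papers do not have its special form. So these results do not settle (ARI), and we know of no earlier bounds for it beyond the NP-hardness inherited from [3].

In this paper, we answer both questions for every fixed rational $a>0$. The answer changes at

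$$a^*=\frac{3}{\sqrt[3]{4}}-1=0.88988\ldots$$

Below $a^*$, polynomially many orders suffice and (ARI) is in NP. Above $a^*$, stacks of height $b$ may need $2^{b^{\Omega(1)}}$ orders and (ARI) is $\Sigma_3^p$-complete, with a single exception. The value $a=1$, used in most experiments of [8], behaves like the values below $a^*$.

The reason is roughly as follows. For $a\le1$ and a given order, there is locally at most one item whose loss of weight increases the violation. Orders in which different items play this role tie the deviations of these items together. A chain of such ties can act as a lever that shrinks a deviation by a constant factor per link. Below $a^*$ such chains have bounded length, while between $a^*$ and 1 they can be arbitrarily long. At $a=1$ the links, which have strength $1-a$, disappear.

We use several known ideas. Covering scenarios by regions and keeping few solutions per region follows [12]. Inequalities with a single negative coefficient are classical, see [6]. The reduction starts from a quantified version of a subset sum problem of Eggermont and Woeginger [7], and it uses two-way paths as in the textbook reduction to Hamiltonian paths [17].

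Section 2 contains the model and the main theorem. The upper bound is proved in Section 3 and the lower bound in Section 4. Section 5 concludes the paper.

## 2. Problem formulation

In this section, we recall the model of [8] and state our result.

### 2.1. The adjustable problem

There are $n$ items and $m$ stacks of capacity $b$. The stacking constraints form an arbitrary directed graph, where $i\to j$ means that $j$ may be placed directly on $i$. A *scenario* is a weight vector in $\mathcal U=\prod_i[\underline w_i,\overline w_i]$. The bounds are non-negative rationals encoded in binary.

Consider one stack, say with items $1,\dots,n$. An *order* $\pi=(\pi_1,\dots,\pi_n)$ lists them from bottom to top. It is *feasible* if it is a directed path, and $\mathcal P$ denotes the set of feasible orders. With $[x]_+=\max\{x,0\}$, the excess load at level $l$ and the total violation are

$$e_l(\pi,w)=\sum_{h>l}w_{\pi_h}-aw_{\pi_l},\qquad v(\pi,w)=\sum_{l=1}^n[e_l(\pi,w)]_+ .$$

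For a non-empty set $\mathcal R$ of orders, let

$$V(\mathcal R)=\max_{w\in\mathcal U}\min_{\pi\in\mathcal R}v(\pi,w).$$

A maximizer is a *worst-case scenario* of $\mathcal R$. The cost of the stack is $V(\mathcal P)$, or $\infty$ if $\mathcal P=\emptyset$. Given $T\ge0$, problem (ARI) asks whether the items can be assigned to the stacks with total cost at most $T$.

Level $l$ is *active* at $w$ if $e_l(\pi,w)\ge0$, and *slack* otherwise. For a set $A$ of levels, we have $\sum_{l\in A}e_l(\pi,w)=c(\pi,A)^\top w$, where

$$c(\pi,A)_{\pi_l}=|\{h\in A:h<l\}|-a\cdot\mathbf 1[l\in A]. \tag{1}$$

Thus $c(\pi,A)^\top w\le v(\pi,w)$, with equality if $A$ is the set of active levels. For any sets $A_\pi$, the linear program

$$\max\{t:\ w\in\mathcal U,\ t\le c(\pi,A_\pi)^\top w\ \ \forall\pi\in\mathcal R\} \tag{2}$$

therefore has value at most $V(\mathcal R)$. Equality holds if the $A_\pi$ are the active sets at a worst-case scenario. Taking an optimal vertex shows that $V(\mathcal R)$ and some worst-case scenario have polynomial encoding length, whatever the size of $\mathcal R$ [16, Chapter 10]. Hence (ARI) is in $\Sigma_3^p$, and it is in $\Pi_2^p$ for $m=1$.

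### 2.2. Main result

A set $\mathcal R\subseteq\mathcal P$ is *exact* if $V(\mathcal R)=V(\mathcal P)$. Let $K(a,b)$ be the least $K$ such that every stack with at most $b$ items and $\mathcal P\ne\emptyset$ has an exact set of at most $K$ orders. Throughout, hidden constants may depend on $a$.

**Theorem 1.** *Let $a>0$ be a fixed rational number.*

*(i) If $a<a^*$ or $a=1$, then $K(a,b)\le b^{\mathcal O(1)}$ and (ARI) is NP-complete.*

*(ii) Otherwise, $K(a,b)\ge2^{b^{\Omega(1)}}$. Problem (ARI) is $\Sigma_3^p$-complete, already for two stacks, and it is $\Pi_2^p$-complete for one stack.*

By a *compact formulation* we mean a mixed-integer linear system, computable in polynomial time, that is feasible exactly for the yes-instances. Any MIP model that can be built in polynomial time gives such a system when its objective is bounded by $T$.

**Corollary 2.** *In case (i), (ARI) has a compact formulation. In case (ii), it has none even for one stack, unless NP = coNP. Moreover, in case (ii) the inner loop of Algorithm 2 in [8] needs $2^{b^{\Omega(1)}}$ iterations in the worst case.*

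**Proof:** The first two claims hold because MIP feasibility is NP-complete [16]. The inner loop adds one order per iteration. It stops only when its current set $\mathcal R$ satisfies $V(\mathcal R)=\min_{\pi\in\mathcal P}v(\pi,w)$ for some scenario $w$, and then $\mathcal R$ is exact. □

## 3. Polynomially many orders

In this section, we consider one stack with $n$ items and assume $0<a\le1$. For $A\ne\emptyset$, the item on the lowest level of $A$ is the *pivot* of $c(\pi,A)$. We use two facts.

- **(F1)** In $c(\pi,A)$, items below the pivot have entry $0$, and the pivot has entry $-a$. The item on the second lowest level of $A$, if any, has entry $1-a$. All other entries are at least $1$.
- **(F2)** An item on a slack level is strictly heavier than all items above it together.

### 3.1. Worst-case scenarios

A sequence $\sigma=(\sigma_1,\dots,\sigma_r)$ with $r\ge0$ is a *tower* of $w$ if levels $1,\dots,r$ are slack in the orders that begin with $\sigma$. By (F2), $\sigma_j$ is then the unique heaviest item outside $\{\sigma_1,\dots,\sigma_{j-1}\}$. So of two towers of $w$, one is an initial segment of the other.

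Let $X$ be a set of at most two items outside $\sigma$. The *sheet* of $(\sigma,X)$ consists of all scenarios that have $\sigma$ as a tower and satisfy $w_i=\overline w_i$ for all $i$ outside $\sigma$ and $X$.

**Lemma 3.** *Given $T\ge0$, one can compute in polynomial time either a scenario in which every order has violation greater than $T$, or a list of $\mathcal O(n^5)$ sheets that contains a worst-case scenario of every $\mathcal R$ with $V(\mathcal R)>T$.*

**Proof:** Number the items so that $\overline w_1\ge\dots\ge\overline w_n$, and let $\nu=\max\{0,|\{i:\overline w_i>T\}|-2\}$.

Suppose that $\underline w_i\le\overline w_{i+1}$ for some $i\le\nu$. Set $w_i=\overline w_{i+1}$ and put all other weights at their upper bounds. In any order, the lowest of the items $i,i+1,i+2$ then has excess at least $\overline w_{i+2}>T$. This is the first alternative. So we may assume that $\underline w_i>\overline w_{i+1}$ for all $i\le\nu$.

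Let $V(\mathcal R)>T$, and let $w$ be a worst-case scenario of $\mathcal R$ with maximum total weight. Let $\sigma=(\sigma_1,\dots,\sigma_r)$ be the longest tower of $w$ with which some order in $\mathcal R$ begins.

*At most two items outside $\sigma$ are below their upper bounds.* Let $\pi\in\mathcal R$. Its active set $A$ is non-empty because $v(\pi,w)>0$. The items below the pivot form a tower, so they belong to $\sigma$. By (F1), the entries of any three items outside $\sigma$ in $c(\pi,A)$ sum to at least $-a+(1-a)+1\ge0$. Raising three such weights by the same amount therefore does not decrease $v(\pi,w)$ for any $\pi\in\mathcal R$. By the choice of $w$, this cannot be done within $\mathcal U$.

*Each $\sigma_j$ is among the five smallest indices outside $\{\sigma_1,\dots,\sigma_{j-1}\}$.* Otherwise, five items outside $\{\sigma_1,\dots,\sigma_j\}$ have upper bounds at least $\alpha=w_{\sigma_j}$. Together they weigh less than $a\alpha$. Raise each of them to $\alpha$ and consider any order. The violations of the other items do not decrease. Suppose one of the five has $i$ of the five and a further weight $Y$ above it. Its violation was at most $Y+a\alpha$ and becomes at least $Y+(i-a)\alpha$. Summing over $i=0,\dots,4$ gives a change of at least $10(1-a)\alpha\ge0$. This again contradicts the choice of $w$.

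*We have $r<\nu+3+\log_2n$.* Assume $r\ge\nu+3$, and let $\omega_j$ be the total weight outside $\{\sigma_1,\dots,\sigma_j\}$. At most $\nu+2$ items weigh more than $T$. So (F2) gives $\omega_{\nu+3}<T$ and $\omega_j<\omega_{j-1}/2$. An order $\pi\in\mathcal R$ beginning with $\sigma$ satisfies $T<v(\pi,w)\le n\omega_r\le n2^{\nu+3-r}T$, which gives the claim.

Finally, $\sigma_j=j$ for $j\le\min\{\nu,r\}$. This leaves $\mathcal O(n+5^{\log_2n})=\mathcal O(n^3)$ candidates for $\sigma$ and $\mathcal O(n^2)$ for $X$, independently of $\mathcal R$. □

**Lemma 4.** *On the sheet of $(\sigma,X)$, whether level $l$ of an order $\pi$ is active is determined by the sign of an affine function of $(w_i)_{i\in X}$. This function depends only on the sheet and on $(\pi_1,\dots,\pi_l)$.*

**Proof:** Suppose that some item of $\sigma$ lies on level $l$ or higher, and let $\sigma_j$ be the first such item in $\sigma$. If $\pi_l=\sigma_j$, the level is slack because $\sigma$ is a tower. Otherwise it is active by (F2). In both cases a constant function works. If there is no such item, then $e_l$ itself is affine in $(w_i)_{i\in X}$. □

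Any $p$ affine functions of two variables have $\mathcal O(p^2)$ sign patterns, and these can be listed in polynomial time.

**Corollary 5.** *For $a\le1$ and an explicit list $\mathcal R$, one can decide in polynomial time whether $V(\mathcal R)\le T$.*

**Proof:** Apply Lemma 3. In the first alternative, the answer is no. Otherwise, for each sheet, list the sign patterns of the $n|\mathcal R|$ functions of Lemma 4, and solve (2) for the resulting sets $A_\pi$. One of these values exceeds $T$ if and only if $V(\mathcal R)>T$. □

### 3.2. The threshold

The number $a^*$ enters through the function

$$\varphi(\lambda)=\frac{1-a}{\lambda}+\sum_{i\ge1}(i+1-a)\lambda^i .$$

Summing the series for $0<\lambda<1$ gives

$$\lambda(1-\lambda)\bigl(\varphi(\lambda)-a\bigr)=(1-\lambda)^2+\frac1{1-\lambda}-1-a. \tag{3}$$

The right-hand side has minimum $a^*-a$, attained at $\lambda^*=1-2^{-1/3}<1/4$.

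Fix any numbering of the items. We call $c(\pi,A)$ *consistent* if $A\ne\emptyset$ and $A$ contains every level $l$ that has an item $j<\pi_l$ somewhere above it.

**Lemma 6.** *Let $a<a^*$ or $a=1$. There is an integer $C\ge2$, depending only on $a$, with the following property. Let a family of consistent vectors and a vector $u\ge0$ satisfy $c^\top u<0$ for every member $c$. Then the set $M$ of pivots has a partition $M_1,\dots,M_h$ such that every member with pivot in $M_i$ vanishes on $M_1\cup\dots\cup M_{i-1}$ and has entries less than $C-1$ on $M_i$.*

**Proof:** A member $c$ with pivot $p$ satisfies

$$0\le\sum_{j\ne p}c_ju_j<au_p. \tag{4}$$

Thus $u_p>0$, and $c_j\ge1$ implies $u_j<u_p$. For $a=1$, all positive entries are at least 1. We take $C=2$ and split $M$ into singletons, sorted by non-increasing $u_p$.

Now let $a<a^*$ and $\gamma=1/(1-a)$. By consistency and (F1), the support of each member has the form $\{l,\dots,n\}$. By (4), $u_j\le\gamma u_p$ for all $j$ in the support.

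List $M$ in increasing order. Cut the list after $j$ whenever no member with pivot greater than $j$ has $j$ in its support. The resulting blocks $M_1,\dots,M_h$ have the vanishing property.

Fix a block. Since it contains no cut, there is a sequence $j_0<\dots<j_k$ from its first to its last item, with members $c^0,\dots,c^k$, such that $c^s$ has pivot $j_s$ and, for $s\ge1$, has $j_{s-1}$ in its support. Put $\delta_s=u_{j_s}$. Then $\delta_{s-1}\le\gamma\delta_s$, and $\delta_k/\gamma\le u_j\le\gamma\delta_0$ for all $j$ in the block. By (4), a member with pivot in the block has entries at most $\gamma^{k+2}$ on the block. It remains to bound $k$ in terms of $a$.

*Step 1: $\delta_1>\dots>\delta_k$.* Suppose $\delta_{s+1}\ge\delta_s$ for some $s\ge1$. Then $j_{s+1}$ has an entry less than 1 in $c^s$. By (F1), the entry of $j_{s-1}$ is at least 1, so $\delta_{s-1}<\delta_s$. But now both $j_s$ and $j_{s+1}$ have entries less than 1 in $c^{s-1}$, contradicting (F1).

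*Step 2: for $2\le s\le k$,*

$$a\delta_s>(1-a)\delta_{s-1}+\sum_{i=1}^{k-s}(i+1-a)\delta_{s+i}. \tag{5}$$

Write $c^s=c(\pi,A)$. Since $\delta_{s-1}>\delta_s$, the item $j_{s-1}$ lies on the second lowest level of $A$. By consistency, all $j_t$ with $t>s$ lie above it. Their entries are at least 1, so (4) gives

$$\sum_{t>s}\delta_t<a\delta_s\qquad(2\le s\le k). \tag{6}$$

Let $u'$ agree with $u$ on $\{j_t:t>s\}$ and vanish elsewhere. Consider $(c^s)^\top u'=\sum_{l\in A}e_l(\pi,u')$. Each of the two lowest levels of $A$ contributes $\sum_{t>s}\delta_t$. Every other level that holds none of these $j_t$ has $e_l(\pi,u')\ge0$.

If the level of some $j_t$ is not in $A$, then by consistency only items $j_{t'}$ with $t'>t$ contribute to its load. Its excess under $u'$ is negative by (6), so including this level only decreases the sum. Therefore

$$(c^s)^\top u'\ \ge\ \sum_{t>s}(2+h_t-a)\delta_t,$$

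where $h_t$ counts the items among $j_{s+1},\dots,j_k$ that lie below $j_t$. The $h_t$ are a permutation of $0,\dots,k-s-1$. By Step 1, the sum is smallest for $h_t=t-s-1$. Together with (4), this proves (5).

*Step 3: $k$ is bounded.* Let $\varphi_J$ be $\varphi$ with its series truncated at $i=J$. By (3), $\varphi>a$ on $(0,1)$, and $\varphi(1)=\infty$. The open sets $\{\varphi_J>a\}$ increase with $J$ and cover $[1/\gamma,1]$. So there are $J$ and $a'>a$, depending only on $a$, with $\varphi_J\ge a'$ on this interval.

Suppose $\ell=k-J-1\ge1$, and put $\lambda=(\delta_{\ell+1}/\delta_1)^{1/\ell}\in[1/\gamma,1]$. For $1\le i\le J$,

$$\prod_{s=2}^{\ell+1}\frac{\delta_{s-1}}{\delta_s}=\lambda^{-\ell},\qquad \prod_{s=2}^{\ell+1}\frac{\delta_{s+i}}{\delta_s}=\prod_{t=1}^{i}\frac{\delta_{\ell+1+t}}{\delta_{1+t}}\ge\gamma^{-J^2}\lambda^{i\ell}.$$

Divide (5) by $\delta_s$, drop the terms with $i>J$, and average over $s=2,\dots,\ell+1$. The inequality of arithmetic and geometric means gives

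$$a>\gamma^{-J^2/\ell}\varphi_J(\lambda)\ge\gamma^{-J^2/\ell}a'.$$

Hence $\ell<J^2\ln\gamma/\ln(a'/a)$. □

### 3.3. Small exact sets

From now on, let $a<a^*$ or $a=1$, and take $C$ from Lemma 6. The *ranking* of a scenario lists the items by non-increasing weight, with ties broken by index. Two scenarios of a sheet belong to the same *class* if they have the same ranking and every order has the same $C$ lowest active levels in both. If an order has fewer than $C$ active levels, its two active sets must coincide.

**Lemma 7.** *Every sheet has $\mathcal O(n^{4C+4})$ classes.*

**Proof:** The rankings in a sheet differ only in the positions of $X$, so there are $\mathcal O(n^2)$ of them. Fix one. Call a sequence $(\pi_1,\dots,\pi_l)$ *regular* if, with at most $C$ exceptions, each entry is the first item of the ranking not used before. There are $\mathcal O(n^{2C+1})$ regular sequences.

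By (F2), every initial segment of an order with at most $C$ active levels is regular. So the class is determined by which regular sequences end in an active level. By Lemma 4, there are $\mathcal O(n^{4C+2})$ possibilities. □

Fix a class $Z$ in which every feasible order has an active level, and number the items by its ranking. A *slope* of $\pi\in\mathcal P$ is a vector $c(\pi,A)$, where $A$ is the active set of $\pi$ at some scenario in $Z$. Slopes are consistent by (F2). By (1), two slopes of the same order have the same pivot, and in each coordinate they are either equal or both at least $C-1$.

**Lemma 8.** *Let $\mathcal R\subseteq\mathcal P$, and let $c^\pi$ and $\tilde c^\pi$ be slopes of $\pi$ for each $\pi\in\mathcal R$. Suppose that $u\ge0$ satisfies $(c^\pi)^\top u<0$ for all $\pi\in\mathcal R$. Then some $\tilde u\ge0$, whose support is the set of pivots of $\mathcal R$, satisfies $(\tilde c^\pi)^\top\tilde u<0$ for all $\pi\in\mathcal R$.*

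**Proof:** Take the partition from Lemma 6. Put $\tilde u_j=\varepsilon^iu_j$ for $j\in M_i$, and $\tilde u_j=0$ for $j\notin M$. If the pivot of $\pi$ lies in $M_i$, then $\tilde c^\pi$ and $c^\pi$ agree on $M_1\cup\dots\cup M_i$. Hence

$$(\tilde c^\pi)^\top\tilde u=\varepsilon^i\sum_{j\in M_i}c^\pi_ju_j+\mathcal O(\varepsilon^{i+1}).$$

The sum is at most $(c^\pi)^\top u<0$, so a small $\varepsilon>0$ works. □

**Lemma 9.** *For every class $Z$ there is a set $\mathcal R_Z\subseteq\mathcal P$ of at most $2n+1$ orders with $\min_{\pi\in\mathcal R_Z}v(\pi,w)\le V(\mathcal P)$ for all $w\in Z$.*

**Proof:** If some feasible order has no active level on $Z$, it suffices on its own. Otherwise, let $v_\pi(w)$ be the maximum of $c^\top w$ over the slopes $c$ of $\pi$. Then $v_\pi\le v(\pi,\cdot)$ on $\mathcal U$, with equality on $Z$. Put

$$t=\max_{w\in\mathcal U}\min_{\pi\in\mathcal P}v_\pi(w)\le V(\mathcal P),$$

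and let $w^*$ be a maximizer of maximum total weight. Let $\mathcal T=\{\pi\in\mathcal P:v_\pi(w^*)=t\}$. For $\pi\in\mathcal T$, fix a slope $c^\pi$ with $(c^\pi)^\top w^*=t$. Let $D=\{i:w^*_i<\overline w_i\}$ and $E=\{i:w^*_i>\underline w_i\}$.

*Orders that prevent increasing a weight.* If $D=\emptyset$, put $\mathcal R_1=\emptyset$. Otherwise, by the choice of $w^*$, no non-zero $\Delta\ge0$ supported on $D$ has $(c^\pi)^\top\Delta\ge0$ for all $\pi\in\mathcal T$. By linear programming duality, a non-negative combination of the $c^\pi$ is negative on all of $D$. By Carathéodory's theorem for cones, we may assume that it uses a set $\mathcal R_1$ of at most $|D|$ orders.

Each slope has only one negative entry. So every item of $D$ is the pivot of exactly one order in $\mathcal R_1$. Restricted to $D$, these slopes are the rows of a matrix $G-aI$ with $G\ge0$, and $y^\top G<ay^\top$ for some $y>0$. Thus $G$ has spectral radius less than $a$. The vector $u=\sum_{i\ge0}(G/a)^i\mathbf 1$, extended by zeros, satisfies $(c^\pi)^\top u=-a<0$ for all $\pi\in\mathcal R_1$.

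*Orders that prevent decreasing weights.* No $u'\ge0$ supported on $E$ has $(c^\pi)^\top u'<0$ for all $\pi\in\mathcal T$. Otherwise $w^*-\varepsilon u'$ would have a value greater than $t$ for small $\varepsilon>0$. By Helly's theorem, a subset $\mathcal R_2\subseteq\mathcal T$ of at most $n+1$ orders already admits no such $u'$.

Let $\mathcal R_Z=\mathcal R_1\cup\mathcal R_2$, and suppose that some $w\in\mathcal U$ has $v_\pi(w)>t$ for all $\pi\in\mathcal R_Z$. Let $\tilde c^\pi$ be a slope attaining $v_\pi(w)$, and put $\Delta=w-w^*$. Then

$$(\tilde c^\pi)^\top\Delta\ge v_\pi(w)-v_\pi(w^*)>0\qquad(\pi\in\mathcal R_Z). \tag{7}$$

Assume first that $\Delta$ has a positive entry. All such entries lie in $D$. Lemma 8 gives $\tilde u\ge0$ with support $D$ and $(\tilde c^\pi)^\top\tilde u<0$ for $\pi\in\mathcal R_1$. Take the least $\theta>0$ with $\Delta\le\theta\tilde u$. Equality holds in some coordinate $p\in D$. The order $\pi\in\mathcal R_1$ with pivot $p$ then satisfies $(\tilde c^\pi)^\top\Delta\le\theta(\tilde c^\pi)^\top\tilde u<0$, contradicting (7).

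So $-\Delta\ge0$, and this vector is supported on $E$. By (7), all pivots of $\mathcal R_2$ lie in $E$. Apply Lemma 8 to $\mathcal R_2$ and $-\Delta$, with the roles of $c^\pi$ and $\tilde c^\pi$ exchanged. This gives a vector $u'$ excluded by the choice of $\mathcal R_2$.

Hence $\min_{\pi\in\mathcal R_Z}v_\pi\le t$ on $\mathcal U$, which proves the lemma. □

**Proof of Theorem 1(i):** Apply Lemma 3 with $T=V(\mathcal P)$. The first alternative cannot occur. Let $\mathcal R$ consist of one feasible order and the sets $\mathcal R_Z$ for all classes $Z$ of all listed sheets. Then $|\mathcal R|=\mathcal O(n^{4C+10})$. If $V(\mathcal R)>T$, one of these classes would contain a worst-case scenario of $\mathcal R$, contradicting Lemma 9. So $\mathcal R$ is exact.

As a certificate for (ARI), take the assignment and, for each non-empty stack, its cost and an exact set of polynomial size. Corollary 5 verifies in polynomial time that the stated costs are upper bounds. NP-hardness holds already for one stack with zero weights, which is the directed Hamiltonian path problem. □

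## 4. Exponentially many orders

In this section, $a>a^*$ is rational and $a\ne1$. We build a stack in which one uncertain weight encodes an integer, and a good order has to represent this integer as a subset sum.

### 4.1. Two ingredients

An instance of problem (QS) consists of $k\ge2$ positive integers $q_1,\dots,q_k$, a set $O\subseteq\{1,\dots,k\}$, and integers $0\le R\le R'$. Write $q(S)=\sum_{i\in S}q_i$. A set $X\subseteq O$ is *complete* if every integer in $[R,R']$ equals $q(S)$ for some $S$ with $S\cap O=X$. The question is whether a complete set exists. The case $O=\emptyset$ of the next lemma is due to [7].

**Lemma 10.** *Problem (QS) is $\Sigma_3^p$-hard, and it is $\Pi_2^p$-hard for $O=\emptyset$.*

**Proof:** Deciding formulas in 3-CNF with quantifier prefix $\exists\forall\exists$ is $\Sigma_3^p$-hard, and with prefix $\forall\exists$ it is $\Pi_2^p$-hard [18, 19]. The standard reduction to subset sum [17] produces one number per literal, two per clause, and a target $\tau$. A set of literal numbers can be extended by clause numbers to the sum $\tau$ exactly if it describes a satisfying assignment.

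Let there be $r$ universal variables. Multiply all numbers by $2^r$, and add $2^{i-1}$ to the number of the positive literal of the $i$-th universal variable. Put $R=2^r\tau$ and $R'=R+2^r-1$, and let $O$ index the literals of the outer existential block. A sum now lies in $[R,R']$ exactly if the original sum is $\tau$, and its last $r$ bits are the values of the universal variables. □

The second ingredient is the lever. We use integers $d\ge2$ and $N$, where $N=0$ if $a<1$, and $d=2$, $N\ge3$ if $a>1$. For $\xi\in\mathbb R^d$, define

$$\begin{aligned}
L_0(\xi)&=(N-a)\xi_1+\sum_{j=2}^{d-1}(j-a)\xi_j,\\
L_t(\xi)&=(1-a)\xi_t-a\xi_{t+1}+\sum_{j=2}^{d-t}(j-a)\xi_{t+j}\qquad(1\le t<d).
\end{aligned}$$

**Lemma 11.** *Given $k$, one can compute in polynomial time such integers $d=\mathcal O(\log k)$ and $N$, positive rationals $\mu_1,\dots,\mu_{d-1}$, and $\Phi$ with $N+4d+6k\le\Phi\le k^{\mathcal O(1)}$, such that*

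$$L_0(\xi)+\sum_{t=1}^{d-1}\mu_tL_t(\xi)=-\Phi\xi_d. \tag{8}$$

**Proof:** For $a>1$, take $\mu_1=(N-a)/(a-1)$ and $\Phi=a\mu_1$. Since $\Phi-N=(N-a^2)/(a-1)$, some $N=\mathcal O(k)$ works.

For $a^*<a<1$, put $\mu_0=1$ and

$$(1-a)\mu_t=a\mu_{t-1}-\sum_{j=2}^{t}(j-a)\mu_{t-j}\qquad(t\ge1).$$

Comparing coefficients gives (8) with $\Phi=(1-a)\mu_d+d-a$.

We claim that $0<\mu_{t-1}\le\lambda^*\mu_t$ for all $t\ge1$. By (3), $\varphi(\lambda^*)<a$. If the claim holds for all smaller indices, then

$$(1-a)\mu_t\ge\mu_{t-1}\Bigl(a-\sum_{i\ge1}(i+1-a)(\lambda^*)^i\Bigr)\ge\mu_{t-1}\frac{1-a}{\lambda^*}.$$

Thus $4^t\le\mu_t\le(1-a)^{-t}$. The least $d\ge2$ with $\Phi\ge4d+6k$ has the required properties. □

Given an instance of (QS), we fix these numbers and put

$$H=\lceil\Phi\rceil-1,\qquad\kappa=\Phi-H\in(0,1],\qquad\mu=1+\mu_1+\dots+\mu_{d-1}.$$

### 4.2. Stacking constraints

There are three kinds of items.

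- The *heavy* items are, in this sequence, $g_0,f_0,x_0,\ g_1,f_1,x_1,\ \dots,\ g_{d-1},f_{d-1},x_{d-1}$.
- The *light* items are $x_d,o,z,z'$, and $y_i,\bar y_i$ for $1\le i\le k$.
- The *weightless* items are tags $y_i',\bar y_i'$, spacers, and the items of bars $B_0,\dots,B_{d-2}$. If $a>1$, there is a further bar $B_*$ with $N$ items.

A *bar* $B$ is a sequence of at least three items with arcs in both directions between neighbors. Its reversal is written $B^-$. The lengths of $B_0,\dots,B_{d-2}$ are chosen later.

A *spine* is a sequence of fixed items and slots, each slot lying between two fixed items. A *slot* $[\alpha\mid\beta]$ offers two item sequences. It contributes the arcs needed to pass from the preceding fixed item through either sequence to the following fixed item. Consecutive fixed items are joined by a forward arc. Each symbol $\bullet$ denotes a new spacer. The *main spine* is the concatenation of the following parts.

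1. $f_{d-1}$.
2. $[\,g_{s+1}f_s\mid B_s\,]\ \bullet$ for $s=d-2,d-3,\dots,0$.
3. A row of $H-(N+4d+6k-3)$ spacers.
4. $[\,y_iy_i'\mid\bar y_i\bar y_i'\,]\ \bullet$ for $i=1,\dots,k$.
5. $z'\,z$.
6. $[\,y_i\mid\emptyset\,]\ \bullet\ [\,\bar y_i\mid\emptyset\,]\ \bullet$ for $i=1,\dots,k$.
7. $o\ [\,x_dB_0^-\mid\emptyset\,]\ \bullet$.
8. $[\,B^-\mid\emptyset\,]\ \bullet$ for each bar $B\ne B_0$, then $[\,y_i'\mid\emptyset\,]\ \bullet\ [\,\bar y_i'\mid\emptyset\,]\ \bullet$ for each $i\notin O$.

If $O=\emptyset$, we put $m=1$. Otherwise $m=2$, and there is a *second spine*. It consists of a spacer followed by $[\,y_i'\mid\emptyset\,]\ \bullet\ [\,\bar y_i'\mid\emptyset\,]\ \bullet$ for each $i\in O$. The capacity $b$ is the number of items. The only further arcs are

- $g_s\to f_s\to x_s\to g_{s+1}$ for $0\le s\le d-2$;
- $g_t\to x_{t+1}$ for $0\le t\le d-1$, where for $a>1$ the arc $g_0\to x_1$ is replaced by the path $g_0\,B_*\,x_1$;
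- $x_i\to x_j$ for all $i\ne j$, and $x_i\to f_{d-1}$ for all $i$.

For $0\le t<d$ and $S\subseteq\{1,\dots,k\}$, let $\pi(t,S)$ be the order

$$g_0f_0x_0\ \cdots\ g_{t-1}f_{t-1}x_{t-1}\ \ g_t\ \ x_{t+1}\,x_t\,x_{t+2}\cdots x_d\ \ (\text{main spine}).$$

If $t=0$, the item $x_d$ is moved to part 7. If also $a>1$, the bar $B_*$ follows $g_0$. Part 2 uses $B_s$ for $s<t$ and $g_{s+1}f_s$ for $s\ge t$. Part 4 uses $\bar y_i\bar y_i'$ for $i\in S$ and $y_iy_i'$ for $i\notin S$. All remaining items go to their slots in parts 6–8 or in the second spine. In particular, $y_i$ lies above $z$ exactly if $i\in S$.

An order has *type* $(t,S)$ if it arises from $\pi(t,S)$ by permuting the items between $x_{t+1}$ and $f_{d-1}$. All these orders are feasible.

**Lemma 12.** *In every feasible stacking of all items, one stack has some type $(t,S)$. If $m=2$, the other stack is the second spine, filled with the remaining tags.*

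**Proof:** The item $g_0$ and the start of the second spine have no incoming arcs, and the ends of the spines have no outgoing arcs. So these are the bottoms and tops, and every other item has both a predecessor and a successor.

The inner items of a bar force it to be traversed as a whole, forwards or backwards. The direction determines the two adjacent items. In a slot with an empty option, the arc into the non-empty option is used if and only if the arc out of it is used. Hence every slot in parts 6–8 and in the second spine is passed through one of its options.

If $y_i$ is not in part 6, it is therefore entered in part 4 and followed by $y_i'$ and the next spacer. The same holds for $\bar y_i$. So the slots of part 4 are also passed through one of their options, which defines $S$.

Suppose $B_s$ is traversed forwards. Then $f_s\to x_s\to g_{s+1}$ is forced. The arc $g_{s+1}\to f_s$ would close a cycle, so $g_s\to f_s$ is used. If instead $B_s$ is traversed backwards, then its slot in part 2 is entered through $g_{s+1}$ and left from $f_s$.

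Let $t$ be the least index for which $B_t$ is traversed backwards, and let $t=d-1$ if there is none. The stack begins with $g_0f_0x_0\cdots g_t$. Suppose that $f_t$ came next. The stack would continue with the spacer after the slot of $B_t$ in part 2. It would then follow the main spine to its end, so that $f_{d-1}$ is not stored. Hence $x_{t+1}$ comes next, through $B_*$ where applicable.

By induction on $s=t,\dots,d-2$, the arc $g_s\to f_s$ is unused. So $B_s$ is traversed backwards and $g_{s+1}\to f_s$ is used. Thus part 2 is filled as in $\pi(t,S)$. The remaining items $x_j$ must lie between $x_{t+1}$ and $f_{d-1}$. □

Choosing the assignment to stacks therefore means choosing $X=S\cap O$. The second stack is weightless and has cost zero.

### 4.3. Weights

Let $\rho=100\lceil a\rceil$. The heavy items get base weights $\rho^{3d},\rho^{3d-1},\dots,\rho$ in the sequence listed above. The weights of $f_0,\dots,f_{d-2}$ will later be increased by at most 7. Put $\kappa_i=\kappa$ for $i\notin O$ and $\kappa_i=\kappa/\mu$ for $i\in O$. For a small $\varepsilon>0$, let $\beta_i=(3k+\kappa_i)\varepsilon q_i$. The light items get base weights

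$$w_{x_d}=\tfrac12,\quad w_o=1,\quad w_{\bar y_i}=\beta_i,\quad w_{y_i}=\beta_i+\varepsilon q_i,\quad w_z=\frac{\frac32+\sum_i\beta_i}{a},\quad w_{z'}=\Bigl(1+\frac1a\Bigr)w_z .$$

Only $x_1,\dots,x_d$ are uncertain. Their deviations from the base weights are

$$\xi_1,\dots,\xi_{d-1}\in[-1,1],\qquad\xi_d\in[-\varepsilon R',-\varepsilon R].$$

Since $a\ne1$, the map $\xi\mapsto(L_1(\xi),\dots,L_{d-1}(\xi),\xi_d)$ is triangular and invertible. So we can compute in polynomial time an $\varepsilon>0$ with the following properties.

- **(E1)** $\varepsilon R'\le1/4$, and the items $y_i,\bar y_i$ weigh at most $1/(10\lceil a\rceil)$ in total.
- **(E2)** If $|\xi_d|\le\varepsilon R'$ and $|L_t(\xi)|\le2\varepsilon\sum_iq_i$ for $1\le t<d$, then $\xi_1,\dots,\xi_{d-1}\in[-1,1]$.

Let $W$ be the total weight of the light items other than $x_d$. Since $a>0.88$, we have $1\le W\le7$. Every heavy item weighs at least $10\lceil a\rceil$ times as much as all later heavy items and all light items together.

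This determines the state of the levels in an order of type $(t,S)$, in every scenario and also at $\xi=0$.

- The levels up to $g_t$ and the level of $f_t$ are slack.
- The levels between $g_t$ and $f_t$ are active, because $f_t$ lies above them.
- The levels between $f_t$ and $o$, except those of $z'$ and $z$, are active, because $o$ lies above them.
- Both $z'$ and $z$ have excess $\xi_d+\varepsilon q(S)$ if $t=0$, and excess $\varepsilon q(S)-\frac12<0$ if $t\ge1$.
- There is no violation from $o$ upwards.

The items that may be permuted within a type lie on active levels. By (1), it is best to put the heavier ones lower. Hence $\pi(t,S)$ is a best order of its type in every scenario.

Let $\Gamma_t$ be the violation of $\pi(t,\emptyset)$ at $\xi=0$ after deleting $B_0,\dots,B_{d-2}$.

**Lemma 13.** *In the scenario $w$ with deviations $\xi$, we have*

$$v(\pi(t,S),w)=\Gamma_t+W\sum_{s<t}|B_s|+L_t(\xi)-\varepsilon\sum_{i\in S}\kappa_iq_i\qquad(1\le t<d), \tag{9}$$

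$$v(\pi(0,S),w)=\Gamma_0+L_0(\xi)+H\xi_d+2[\xi_d+\varepsilon q(S)]_+-\varepsilon\sum_{i\in S}\kappa_iq_i. \tag{10}$$

**Proof:** Apply (1) to the active levels below $o$ other than those of $z'$ and $z$. The latter two levels contribute the term $2[\cdot]_+$ in (10). An item of a bar has violation $W$ in part 2 and none in parts 7 and 8. The deviations of the items below the spine contribute $L_t(\xi)$.

For $t=0$, the coefficient of $x_d$ is the number of levels considered. There are $N+d$ of them below the spine, $3d-3$ in parts 1 and 2, and $6k$ in parts 4 and 6. With part 3, the total is $H$.

Adding $i$ to $S$ raises the coefficient of $y_i$ by $3(k-i+1)+3(i-1)=3k$ and lowers that of $\bar y_i$ by $3k+1$. No other item of positive weight is affected. The change is $3k(\beta_i+\varepsilon q_i)-(3k+1)\beta_i=-\varepsilon\kappa_iq_i$. □

We now balance the types. Put

$$\eta=\tfrac12\varepsilon\kappa(2-\kappa),\qquad T=\Gamma_0+\eta,\qquad T'=T+\varepsilon\kappa\sum_{i\notin O}q_i .$$

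**Lemma 14.** *One can increase the weights of $f_0,\dots,f_{d-2}$ by at most 7 and choose bar lengths $3\le|B_s|\le k^{\mathcal O(1)}$, in polynomial time, such that $\Gamma_t+W\sum_{s<t}|B_s|=T'$ for $1\le t<d$.*

**Proof:** We need $|B_0|=(T'-\Gamma_1)/W$ and $|B_s|=(\Gamma_s-\Gamma_{s+1})/W$ for $s\ge1$. The value $\Gamma_s$ does not depend on the weight of $f_j$ for $j<s$. It is affine in the weight of $f_s$, with slope at least 1. So, for $s=d-2,\dots,0$ in turn, raising $f_s$ by at most $W$ makes the quotient for $B_s$ an integer.

For the lower bound, let $F$ be the weight of $f_s$. We compare the orders defining $\Gamma_s$ and $\Gamma_{s+1}$ item by item. In the second order, every violation is at most $F/10$. In the first, every item between $g_s$ and $f_s$ has violation at least $9F/10$. One of these is $x_s$, which has no violation in the second order. Every item above $f_s$ in the first order, except possibly $x_d$, carries at least as much as in the second. Hence $\Gamma_s-\Gamma_{s+1}\ge8F/10\ge3W$. Since $T'\ge\Gamma_0$, all lengths are at least 3.

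Finally, all lengths are at most $T'=\mathcal O(H\rho^{3d})=k^{\mathcal O(1)}$. □

The instance is now complete. It has $k^{\mathcal O(1)}$ items and is computed in polynomial time.

### 4.4. The lower bound

**Proof of Theorem 1(ii):** Fix $X\subseteq O$, and let $\mathcal P$ be the set of feasible orders of the main stack. These are the orders of type $(t,S)$ with $S\cap O=X$. Define

$$\Lambda_t=L_t(\xi)-\frac{\varepsilon\kappa q(X)}{\mu},\qquad\psi(r)=2[r]_+-\kappa r .$$

By (9) and Lemma 14, and by (8) and (10),

$$\min_{S:\,S\cap O=X}v(\pi(t,S),w)=T+\Lambda_t\qquad(1\le t<d), \tag{11}$$

$$v(\pi(0,S),w)=T-\sum_{t=1}^{d-1}\mu_t\Lambda_t+\psi\bigl(\xi_d+\varepsilon q(S)\bigr)-\eta\qquad(S\cap O=X). \tag{12}$$

We have $\psi(r)\le\eta$ exactly for $r\in[-(2-\kappa)\varepsilon/2,\ \kappa\varepsilon/2]$. This interval has length $\varepsilon$, and $0$ is the only multiple of $\varepsilon$ in it.

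*(a) If $X$ is complete, then $V(\mathcal P)\le T$.* Consider any scenario. If some $\Lambda_t\le0$, use (11). Otherwise, choose an integer $j\in[R,R']$ with $\psi(\xi_d+\varepsilon j)\le\eta$. Rounding $-\xi_d/\varepsilon$ up or down gives one. Take $S$ with $S\cap O=X$ and $q(S)=j$. Then (12) is at most $T$.

*(b) Let $\emptyset\ne\mathcal R\subseteq\mathcal P$, and let $j\in[R,R']$ be an integer. If $\mathcal R$ contains no order of a type $(0,S)$ with $q(S)=j$, then $V(\mathcal R)>T$.* Put $\xi_d=-\varepsilon j$. Then $\psi(\xi_d+\varepsilon q(S))>\eta$ for every type $(0,S)$ in $\mathcal R$. Choose the other deviations so that all $\Lambda_t$ equal a sufficiently small positive number. By (E2), this is a scenario. By (11) and (12), every order in $\mathcal R$ has violation greater than $T$ in it.

By (a), and by (b) with $\mathcal R=\mathcal P$, the optimal cost is at most $T$ exactly if a complete set exists. Together with Lemma 10 and Section 2.1, this proves the completeness claims.

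Finally, take $O=\emptyset$, $q_i=2^{i-1}$, $R=0$ and $R'=2^k-1$. By (a), $V(\mathcal P)\le T$. By (b), every exact set has at least $2^k$ orders. The stack has $k^{\mathcal O(1)}$ items, so $K(a,b)\ge2^{b^{\Omega(1)}}$. □

Zero weights are only a convenience in this construction. The numbers $V(\mathcal R)$ and $T$ have polynomial encoding length. So there is a gap $\zeta>0$ of polynomial encoding length such that $V(\mathcal R)>T$ implies $V(\mathcal R)\ge T+\zeta$. Both conclusions persist if the weightless items get weight $\zeta/(4n^2)$ and $T$ is raised by $\zeta/2$.

## 5. Conclusions

We classified adjustable robust storage loading with interval weights and arbitrary stacking constraints for every fixed rational payload factor. Compact formulations extend from the strict to the adjustable problem if $a<3/\sqrt[3]4-1$ or $a=1$, and otherwise only if NP = coNP. The corresponding dichotomy for the number of orders holds without any complexity assumption.

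The positive result is structural. Its exponent is large (18 for $a=1$), and the formulation comes from NP membership rather than from a model designed for computation. We have also not shown that the algorithm of [8] finds a small exact set when one exists. A practical formulation for $a=1$ would be a natural next step.

The hard instances use high stacks, non-transitive stacking constraints and weights of high precision. Our arguments leave open whether the same boundary appears for weights encoded in unary, or when the optimal value is only to be approximated.
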